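# Connected Multi-Agent Pathfinding in 2D with Few Mobile Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected multi-agent pathfinding (CMAPF) is PSPACE-complete on subgraphs of the two-dimensional grid with Manhattan-radius communication. The known reduction uses many mobile agents, together with immobile agents that relay communication. We study what remains when only $k\ge 2$ agents can move. For fixed $k$, we construct instances of radius 2 on an $n\times n$ map, with immobile relays, whose shortest executions have length $\Omega(n^{2k})$. This matches the number of configurations. When $k$ counts all agents, the exponent is strictly smaller: for every radius, a solvable instance has an execution of length $O(n^{\lceil 3k/2\rceil}\log^k n)$, computable in nearly the same time, while some instances of large radius need $\Omega(n^{k+1})$ steps. Finally, with the radius in the input, 2D CMAPF is XL-complete when parameterized by the total number of agents.

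## 1. Introduction

In CMAPF, agents must reach their targets without collisions while keeping their communication graph connected. The problem is PSPACE-complete on general graphs [11] and on 3D grids [3]. Desbois, Sankur and Schwarzentruber [4] extended this to 2D grids with radius 1, using Linear Planar 3-SAT. Their gadgets combine mobile agents with wires of immobile ones, and the number of mobile agents grows with the formula.

With only $k$ mobile agents, an $n\times n$ map has at most $n^{2k}$ configurations, which can be searched exhaustively. There are reasons to hope for much better. Without the connectivity constraint, solvable instances have plans of length cubic in the number of cells, for any number of agents [8, 13]. When communication is measured along the movement graph, the problem is fixed-parameter tractable in the number of agents, the maximum degree and the range together [5]. Hardness in that model is known for short deadlines [5, 10], which says nothing about long executions. We know of no earlier bound for 2D CMAPF showing that the exponent of the execution length must grow with $k$, or that it can be less than $2k$.

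In this paper, we prove the following bounds on the worst-case length of a shortest execution, for fixed $k\ge2$ and an $n\times n$ map.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $k$ mobile agents, any number of immobile ones | $\Omega(n^{2k})$, with radius 2 (Theorem 3.1) | $n^{2k}$ (trivial) |
| $k$ agents in total, unrestricted radius | $\Omega(n^{k+1})$ (Theorem 4.1) | $O(n^{\lceil 3k/2\rceil}\log^k n)$ (Theorem 4.2) |

Immobile agents can therefore force an execution through a constant fraction of all placements of the mobile agents. Without them, exhaustive search can be beaten by a polynomial factor, and for two agents the exponent is exactly 3.

We also prove XL-completeness in the total number of agents (Theorem 5.1). The same construction shows that, with $k\ge3$ mobile agents and $N$ cells, an $O(N^{k-2-\varepsilon})$ algorithm would give an exponential speedup for CNF reconfiguration (Theorem 5.2). None of our results assumes the Exponential Time Hypothesis, which a recent preprint is reported to refute (see [10, footnote 1]).

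Several ideas come from elsewhere. Our gates resemble the doors and pressure plates used for puzzles [12]. The nested zigzags of Theorem 4.1 adapt the classical example for mountain climbing [6]. Restricting robots to contact configurations to lower the dimension of the search was used for two and three robots in [1]. Theorem 4.2 has the same aim for any $k$, but uses a quadtree-like rounding.

**Outline.** Section 2 recalls the model. Section 3 treats instances with immobile agents, and Section 4 instances with few agents in total. Section 5 contains the complexity results.

## 2. Background on 2D CMAPF

We use the model of [4]. An *environment* consists of a finite subgraph of the grid $\mathbb Z^2$, not necessarily induced, and an integer radius $\rho$. Its vertices are *cells*, and $N$ is their number. It is an *$n\times n$ map* if, after a translation, all cells lie in $\{0,\dots,n-1\}^2$.

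Write $\|p-q\|$ for the Manhattan distance. Agents at $p$ and $q$ *communicate* if $\|p-q\|\le\rho$. A *placement* assigns a cell to each agent. It is a *configuration* if these cells are distinct and the communication graph is connected.

In a *step*, each agent waits or crosses one edge, and no two agents swap cells. An *execution* is a sequence of configurations joined by steps. The problem 2D CMAPF asks whether there is an execution between given configurations $s$ and $t$.

An agent on an isolated cell is *immobile*, and all others are *mobile*. As in [4], an immobile agent that supplies connectivity is a *provider*. In our constructions, each mobile agent is alone in its connected component, called its *maze*. Collisions are then impossible, and the lower bounds also hold for anonymous agents.

We write $p\to q$ for a straight corridor from $p$ to $q$. The only movement edges are those along the corridors we describe. In Sections 3 and 4, hidden constants may depend on $k$.

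## 3. Executions of Maximum Length with Radius 2

**Theorem 3.1.** *For every fixed $k\ge2$ and all large $n$, there is a solvable instance on an $n\times n$ map, with radius 2, $k$ mobile agents and $O(n^2)$ providers, in which every execution from $s$ to $t$ has length $\Omega(n^{2k})$.*

A shortest execution never repeats a configuration, so this is optimal up to a constant factor.

The mobile agents are one *robot* and $k-1$ *registers*. Certain cells are *gates*, and each gate has a *key* in another maze. The providers will be placed so that an agent can stand on a gate only while its key is occupied.

Let $M\ge3$ be odd and $H=8M+8$. Coordinates *in band $i$* are relative to the origin $(0,iH)$.

**Register Gadget.** For $1\le i\le k-1$, the maze of register $i$ is a path in band $i$. It begins with $A_i=(2,4)\to(8,4)$. It then follows $M$ vertical *strands* in columns $8,16,\dots,8M$, between rows $4$ and $8M+4$, joined alternately at the top and at the bottom. It ends with $(8M,8M+4)\to B_i=(8M+6,8M+4)$. The cells $(8j,8l)$ with $1\le j,l\le M$ are gates.

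**Comb Gadgets.** In the same bands, the robot's maze has the following parts.

- The *upper comb* has spine $(2,8M+6)\to(8M-4,8M+6)$. Its teeth descend to row 8 in the columns $8j+4$ with $j$ even and $0\le j<M$.
- The *lower comb* has spine $(12,2)\to(8M+8,2)$. Its teeth rise to row $8M$ in the columns $8j+4$ with $j$ odd and $1\le j\le M$.
- Each gate $(8j,8l)$ has a *stub* $(8j+4e,8l)\to(8j+2e,8l)$, where $e=(-1)^l$. The last cell of the stub is its key.
- The *riser* $(2,0)\to(2,2)\to(1,2)\to(1,6)\to(2,6)\to(2,8M+6)$ goes around $A_i$ and reaches the upper comb.

Each strand lies between a tooth of the upper comb and a tooth of the lower comb. Consecutive gates of a strand therefore have their keys in different combs.

**Hall and Feeds.** The robot's *hall* consists of columns $-4$ and $8M+12$, from row $-2$ to row $kH$. Their lower ends are joined by a winding corridor of length at least $M^2$, drawn on even rows and columns between rows $-4M$ and $-2$.

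Each band $0\le i\le k-1$ has two *feeds* leaving the hall:
$$(-4,4)\to(0,4)\to(0,H)\to(2,H),$$
$$(8M+12,8M+4)\to(8M+8,8M+4)\to(8M+8,H+2).$$
They lead to the riser and to the lower comb of band $i+1$, respectively. In the last band they are dead ends. For $i\ge1$, the cell $(0,4)$ is a gate with key $A_i$, and $(8M+8,8M+4)$ is a gate with key $B_i$.

The mazes are disjoint, and the robot's maze is a tree.

**Providers.** Take a rectangle containing the mazes with margin 4. Put a provider on every cell of the rectangle with two odd coordinates, except the four diagonal neighbors of each gate. For each gate $g$, add providers at $g+(2,1)$ and $g-(2,1)$.

No provider lies in a maze. The only maze cells with two odd coordinates are $(1,3)$ and $(1,5)$ in the risers, and these are diagonal neighbors of a gate. None of the listed corridors contains a cell $g\pm(2,1)$.

```
 7   h * . * f * r * .
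 6   h . . . f r r . .      h  hall      G  gate
 5   h * . . f r * * .      f  feed      A  its key
 4   h f f f G r A p p      r  riser     p  register's path
 3   h * * . . r . * .      *  provider
 2   h . . . . r r . .
 1   h * . * . * r * .
    -4       0       4
```

*Figure 1. The key $A_i$ acts across the riser. The riser cannot open the gate, because both belong to the robot.*

**Claim 3.2.** *A placement of the mobile agents in their mazes is a configuration if and only if the key of every occupied gate is occupied.*

*Proof.* Gates have even coordinates, and any two differ by at least 8 in some coordinate. The providers with two odd coordinates thus form a grid of step 2 with some isolated interior $2\times2$ blocks removed. They are connected. The other providers, $g\pm(2,1)$, are adjacent to the providers $g\pm(3,1)$.

Every maze cell other than a gate is within distance 2 of a provider:

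- The four neighbors of a gate $g$ are covered by $g\pm(2,1)$.
- Any other cell with exactly one odd coordinate has an adjacent provider.
- A cell with two even coordinates that is not a gate has a provider as a diagonal neighbor.
- The riser cells $(1,3)$ and $(1,5)$ are covered by $(3,3)$ and $(3,5)$.

No provider is within distance 2 of a gate. The only cell of another maze within that distance is its key, and keys are not gates. ∎

In $s$, the robot is at a fixed cell of the hall and each register $i$ is at $A_i$. The configuration $t$ differs only in that register $k-1$ is at $B_{k-1}$.

**Claim 3.3.** *The instance is solvable.*

*Proof.* Call a configuration *quiet* if the robot is at its initial cell and no gate is occupied. We show by induction on $i$ that, from a quiet configuration, register $i$ can be brought to any non-gate cell of its path, ending in a quiet configuration and without moving the registers above $i$.

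It suffices to pass one gate. If $i\ge2$, first bring register $i-1$ to the end that opens the feed to the comb containing the key. For $i=1$, the feeds have no gates. The robot walks to the key, register $i$ passes the gate, and the robot walks back.

Applying this for $i=k-1,\dots,1$ reaches $t$. ∎

**Claim 3.4.** *Every execution from $s$ to $t$ has length at least $(M-1)^{2k}$.*

*Proof.* A *crossing* of register $i$ is an execution that takes it from one end of its path to the other. Let $T_i$ be the least length of a crossing, and set $T_0=M^2$.

In a crossing, consider the first visit to each gate. These visits occur in path order. Consecutive gates of a strand give $M(M-1)$ time intervals with disjoint interiors, and in each one the robot goes from one comb of band $i$ to the other.

For $i=1$, such a trip uses the winding corridor. For $i\ge2$, it passes the gates of both feeds of band $i-1$. By Claim 3.2, it then contains a crossing of register $i-1$. Hence $T_i\ge M(M-1)T_{i-1}$, and $T_{k-1}\ge(M-1)^{2k}$. ∎

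The environment fits in a square of side $16kM$. Taking the largest odd $M\le n/(16k)$ proves Theorem 3.1.

## 4. Executions with Few Agents in Total

In this section $k$ counts all agents. For a constant radius there are then only $O(N)$ configurations, so long executions require a large radius.

### 4.1. A Lower Bound

**Theorem 4.1.** *For every fixed $k\ge2$ and all large $n$, there is a solvable instance with $k$ agents and radius $\Theta(n)$ on an $n\times n$ map in which every execution from $s$ to $t$ has length $\Omega(n^{k+1})$.*

*Proof.* Let $M\ge3$ be odd, $\rho=3M$ and $H_i=2Mi$. The maze of agent $i$ has $M$ vertical strands in columns $2Mi,\dots,2Mi+M-1$, between rows $-H_i$ and $H_i$. They are joined alternately at the top and at the bottom, starting at the top. Extend the first strand down to row $-H_k-1$, where the agent starts. Extend the last strand up to row $H_k+1$, where its target is. The map has side at most $5kM$.

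Only consecutive agents can communicate, and their horizontal distance lies in $[M+1,3M-1]$. So a placement with all agents in one row is a configuration. Conversely, in every configuration, the rows of consecutive agents differ by less than $2M$.

*Solvability.* We construct by induction a motion of agents $1,\dots,i$ from row $-H_i-1$ to row $H_i+1$, in which they always share a row and stay in this range. The case $i=1$ is immediate.

Using the extended strands, prolong the motion for $i$ so that it runs from $-H_{i+1}$ to $H_{i+1}$. Perform it $M$ times, alternately forward and backward, while agent $i+1$ copies the row on its successive strands. Between two runs, agent $i+1$ steps sideways while the others wait. One more vertical step at each end gives the motion for $i+1$.

*Length.* A *crossing* of agent $i$ takes it from below row $-H_i$ to above row $H_i$, or conversely. Let $T_i$ be its least length. A crossing traverses all $M$ strands, so $T_1\ge4M^2$.

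When agent $i+1$ is in row $H_{i+1}$, agent $i$ is above row $H_i$, and symmetrically at the bottom. Each traversal of a strand by agent $i+1$ thus contains a crossing of agent $i$. Hence $T_{i+1}\ge MT_i$, and $T_k\ge4M^{k+1}$. ∎

### 4.2. An Upper Bound

**Theorem 4.2.** *Fix $k\ge2$. For any radius, a solvable instance with $k$ agents in total on an $n\times n$ map has an execution of length $O(n^{\lceil3k/2\rceil}\log^k n)$. One can find such an execution, or report that none exists, in time $n^{\lceil3k/2\rceil}(\log n)^{O(k)}$.*

The idea is that an agent far from any collision or change of communication can wait on a coarse grid line.

Let the cells lie in $\{0,\dots,n-1\}^2$. For cells $p,q$ and a placement $c$, define
$$\operatorname{gap}(p,q)=\min\bigl\{\|p-q\|,\ \bigl|\,\|p-q\|-\rho\,\bigr|\bigr\},\qquad \sigma_i(c)=\min_{j\ne i}\operatorname{gap}(c_i,c_j).$$
We have $\sigma_i(c)\le2n$, and one step changes $\sigma_i$ by at most 2.

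**Claim 4.3.** *Let $c$ be a configuration and $c'$ a placement with $\|c_i-c'_i\|\le\sigma_i(c)/4$ for all $i$. Then $c'$ is a configuration, and $\sigma_i(c')\le\frac32\sigma_i(c)$ for all $i$.*

*Proof.* The distance between agents $i$ and $j$ changes by at most $\operatorname{gap}(c_i,c_j)/2$. If this gap is zero, the distance is unchanged. Otherwise it stays positive and on the same side of $\rho$. The cells thus remain distinct and the communication graph is unchanged. Each gap changes by at most half its value. ∎

A cell is *$r$-aligned* if one of its coordinates is a multiple of $r$. Agent $i$ is *parked* in $c$ if $c_i\in\{s_i,t_i\}$, or if $c_i$ is $r$-aligned for some $r\in\{1,2,4,\dots\}$ with $\sigma_i(c)/64\le r\le n$. A configuration is *tidy* if at most one agent is not parked.

**Lemma 4.4.** *A solvable instance has an execution from $s$ to $t$ consisting of tidy configurations.*

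*Proof.* Take any execution $c^0,\dots,c^\ell$ from $s$ to $t$, and write $\sigma_i^\tau=\sigma_i(c^\tau)$. Let $r_i^\tau$ be the largest power of two not exceeding $\max\{1,\sigma_i^\tau/16\}$. Then $r_i^\tau\le n$ and $\sigma_i^\tau<32r_i^\tau$.

Follow the trajectory of agent $i$ backward from time $\tau$ until it is on an $r_i^\tau$-aligned cell, or until time 0. Call this portion its *trail* at time $\tau$, and let $\hat c_i^\tau$ be the cell reached.

If $r_i^\tau=1$, the trail is a single cell. Otherwise it stays in a square of side $r_i^\tau\le\sigma_i^\tau/16$. In both cases it lies within distance $\sigma_i^\tau/8$ of $c_i^\tau$. By Claim 4.3, each $\hat c^\tau$ is a configuration in which all agents are parked. Also $\hat c^0=s$.

We go from $\hat c^\tau$ to $\hat c^{\tau+1}$ in two phases. Call agent $i$ *loose* if $\sigma_i^\tau\ge16$. Any other agent has $r_i^\tau=r_i^{\tau+1}=1$, so that $\hat c_i^\tau=c_i^\tau$ and $\hat c_i^{\tau+1}=c_i^{\tau+1}$.

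*First phase.* The loose agents move one after another. Agent $i$ follows its trail at time $\tau$ forward, makes its original step, and follows its trail at time $\tau+1$ backward. Its distance from $c_i^\tau$ never exceeds
$$1+(\sigma_i^\tau+2)/8\le\sigma_i^\tau/4.$$
By Claim 4.3, every placement $c'$ in this phase is a configuration. There are no swaps, since only one agent moves at a time.

Each agent $i$ other than the moving one is at $s_i$, or on an $r$-aligned cell with $r\in\{r_i^\tau,r_i^{\tau+1}\}$. In the latter case,
$$\sigma_i(c')\le\tfrac32\sigma_i^\tau\le\tfrac32(32r+2)\le64r.$$
So $c'$ is tidy.

*Second phase.* The other agents make their original step simultaneously. This creates no swap and yields $\hat c^{\tau+1}$.

Finally, from $\hat c^\ell$, the agents follow their last trails to their targets, one after another. By Claim 4.3, these placements are again tidy configurations. ∎

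**Lemma 4.5.** *There are $O(n^{\lceil3k/2\rceil}\log^k n)$ tidy configurations.*

*Proof.* Fix a cell $q$ and $r\le n$. There are $O(n/r)$ rows and columns whose index is a multiple of $r$. On each of them, $\|p-q\|$ takes any value at most twice, and only $O(r)$ values give $\operatorname{gap}(p,q)\le64r$. Hence only $O(n)$ cells $p$ are $r$-aligned and satisfy $\operatorname{gap}(p,q)\le64r$.

In a tidy configuration, each agent $i$ can be given one of the following labels:

- *free*, for at most one agent;
- *home*, meaning $c_i\in\{s_i,t_i\}$;
- $(j,r)$ with $j\ne i$, meaning that $c_i$ is $r$-aligned and $\operatorname{gap}(c_i,c_j)\le64r$.

There are $O(\log^k n)$ labelings. Fix one, and draw an arc from $i$ to $j$ whenever $i$ has a label $(j,r)$. The cycles of this digraph are disjoint, have at least two agents, and avoid the free agent.

Select the free agent, if any, and one agent on each cycle. At most $\lceil k/2\rceil$ agents are selected, and each has at most $n^2$ positions. Each home agent has at most two. Every remaining agent can be placed after the agent it points to, in $O(n)$ ways. This gives $O(n^{k+\lceil k/2\rceil})$ configurations per labeling. ∎

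A configuration has at most $5^k$ successors, and tidiness can be tested in polylogarithmic time. Breadth-first search among tidy configurations therefore proves Theorem 4.2. The execution found need not be a shortest one.

## 5. Complexity Results for Few Agents

The class XL consists of the parameterized problems decidable in deterministic space $f(k)\log|x|$, for a computable function $f$. Completeness is under parameterized logspace reductions [2].

**Theorem 5.1.** *With the radius in the input, 2D CMAPF parameterized by the total number of agents is XL-complete and W[1]-hard.*

CNF reconfiguration asks whether two satisfying assignments of a CNF formula are joined by single-variable flips through satisfying assignments. Clauses may have any width.

**Theorem 5.2.** *Fix $k\ge3$ and $0<\varepsilon<k-2$. CNF reconfiguration with $\nu$ variables and $\mu$ clauses reduces to 2D CMAPF with $k$ mobile agents, providers, and $2^{\nu/(k-2)}(\nu+\mu)^{O(1)}$ cells, in time of the same form. Consequently, an $O(N^{k-2-\varepsilon})$ algorithm for $k$ mobile agents would solve CNF reconfiguration in time $2^{(1-\varepsilon/(k-2))\nu}(\nu+\mu)^{O(1)}$.*

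Both theorems follow from one construction.

### 5.1. From Window Systems to 2D CMAPF

A *window system* consists of:

- positive integers $R$ and $S$, with $R$ dividing $S$;
- nonempty integer domains $D_1,\dots,D_d\subseteq[4R,S-4R]$, where $d\ge2$ and $\max D_i+2R<\min D_{i+1}$;
- clauses $C_0,\dots,C_{m-1}$, where $m\ge1$, each a set of integers in $[3R,S-3R)$ called *slots*.

A slot is *used* if it belongs to some clause. A value $z$ *sees* the slots $z-R,\dots,z+R-1$. An assignment in $D_1\times\dots\times D_d$ is *satisfying* if every clause contains a slot seen by one of its values. A *move* changes one variable to any value of its domain, and must keep the assignment satisfying.

Given two satisfying assignments, we build a 2D CMAPF instance. Set
$$q=(d-1)m+1,\qquad W=4q+4,\qquad h=RW/2,\qquad\rho=4h.$$
Note that $2d\le2q<h$.

**Variable Gadget.** The maze of register $i$ is a comb. Its *base* lies in row $-10h$, between columns $W\min D_i$ and $W\max D_i$. For each $z\in D_i$, *tooth $z$* rises in column $Wz$ from row $-10h+1$ to its *tip* in row $-2h$.

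**Clause Gadget.** The robot's maze has $q$ *rails*. Rail $r$, for $1\le r\le q$, runs along row $2(q+1-r)$ from column 0 to column $SW$.

For each used slot $p$, let $X=pW+W/2$. Between columns $X-2r$ and $X+2r$, replace rail $r$ by a rectangular dip down to row $-2r$. These dips are nested and lie strictly between columns $pW$ and $(p+1)W$.

If $r<q$ and $p\in C_{r\bmod m}$, add the *rung* cell $(X+2r+1,0)$, joined to its left and right neighbors. It connects rails $r$ and $r+1$.

**Exits.** For $1\le i\le d$, let $e=2(d+1-i)$. *Exit $i$* is a corridor of the robot that leaves the right end of rail $(i-1)m+1$. It goes right to column $SW+e$, down to row $-16h-e$, left to column $W\max D_i$, up to row $-12h$, and left to column $W\min D_i$. The exits are nested and do not meet.

**Guides.** The *upper guide* is a corridor in row $4h+1$ from column 0 to $SW$, with a pendant cell $(x,4h)$ at every even $x$.

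For the *lower guides*, take row $-4h-1$ over the same columns and delete the cells of the teeth. Keep the resulting segments that lie below a dip. Each guide is the maze of one agent.

**Providers.** Put providers in rows $5h$, $-5h$ and $-15h$, at columns $1,2h+1,\dots,SW+1$. Also put one at $(SW+1,y)$ for each odd multiple $y$ of $h$ in $[-17h,5h]$. These $O(S/R)$ providers lie outside the mazes and are connected.

In $s$ and $t$, the registers are at the tips given by the two assignments. The robot is at the left end of rail 1, and the guide agents are at the left ends of their corridors. The instance has $O(Sq(q+R))$ cells.

The coordinates give three properties.

1. Every cell of a guide or an exit is within distance $\rho$ of a provider. So is every tooth cell in a row $y\ge-8h$.
2. Among the other agents, only a register can communicate with the robot on a rung. It must be on a tooth whose value sees the slot of the rung, and the tip of any such tooth suffices.
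3. A register on base $i$ can communicate only with the robot, and only when the robot is in exit $i$.

For Property 1, some provider is within $h$ horizontally and $3h$ vertically.

For Property 2, rungs lie in odd columns of row 0, so guides and providers are too far away. A register is at vertical distance at least $2h$, with equality at a tip. It must therefore be within $2h=RW$ horizontally, which means that its tooth sees the slot.

For Property 3, the guides, the rails, the provider rows and the lowest parts of the exits are too far away vertically. The other combs, the provider column and the remaining parts of the other exits are too far away horizontally.

**Lemma 5.3.** *The two assignments are joined by moves if and only if there is an execution from $s$ to $t$. This remains true if every guide cell is made an isolated cell carrying a provider.*

*Proof.* (⇒) Suppose that the registers are at the tips of a satisfying assignment. The robot can travel along any rail. When it is at $(x,y)$, a guide agent supports it from

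- $(x,4h+1)$ if $y>0$;
- $(x,4h)$ if $y=0$;
- $(x,-4h-1)$ if $y<0$.

This agent moves together with the robot. By Property 1, a guide agent that is not in use can first be brought wherever it will be needed. In the variant with providers, these cells are always occupied.

By Property 2, a usable rung joins any two consecutive rails. The robot can therefore reach every exit.

To change variable $i$, the robot goes to row $-12h$ of exit $i$, directly below register $i$. The register descends to its base, supported by the providers down to row $-8h$ and then by the robot. Both move horizontally to the new column, and the register ascends. After the last move, the robot and the guide agents return to their initial cells.

(⇐) At each time, let the value of a register be the last tooth it has visited. It changes only when the register steps off its base. By Property 3, just before a change of register $i$, the robot is in exit $i$. In particular, at most one value changes per step.

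Consider two consecutive changes of different registers. Between them, the assignment is constant and the robot goes from one exit to another. It crosses rungs at $m$ consecutive levels, hence a rung of every clause. By Property 2, the assignment is satisfying. Merging consecutive changes of the same register now gives a sequence of moves. ∎

### 5.2. XL-Completeness of 2D CMAPF

*Proof of Theorem 5.1.* The configurations form an undirected graph with at most $N^k$ vertices. Adjacency can be tested in space $O(k\log|x|)$, where $|x|$ is the input length. Undirected reachability is in logarithmic space [9], so the problem is in XL.

For hardness, we reduce from Token Jumping. Its input is a graph and two independent sets $I,J$ of size $\kappa$. It asks whether $I$ can be turned into $J$ by replacing one vertex at a time, through independent sets of size $\kappa$. With parameter $\kappa$, it is XL-complete [2] and W[1]-hard [7]. Assume that $\kappa\ge2$ and that the vertices are $0,\dots,M-1$.

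Take $d=\kappa+1$ variables ranging over the vertices. Call an assignment *good* if its set of values is independent and has at least $\kappa$ elements. Choose assignments with value sets $I$ and $J$. We claim that they are joined by single-variable changes through good assignments exactly when the Token Jumping instance is positive.

(⇐) In an assignment with $\kappa$ values, regard one of the two equal variables as a spare. The spare can copy any other variable, which then becomes the spare. These exchanges generate all permutations of the variables, so all assignments with the same $\kappa$ values are joined. To simulate a jump from $a$ to $b$, let the spare copy a value other than $a$, then change $a$ to $b$.

(⇒) Consider two consecutive good assignments. If both have $\kappa$ values, their value sets differ by at most one jump. Otherwise, the $\kappa$ unchanged variables give a common subset of size $\kappa$. Any two $\kappa$-subsets of an independent set of size $\kappa+1$ differ by at most one jump. This proves the claim.

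An assignment fails to be good because of two adjacent values or because of two coincidences. Goodness is therefore a conjunction of $O(d^4M^2)$ clauses, each a disjunction of at most four conditions "variable $i$ is not $a$".

To express these as a window system, let
$$R=M,\qquad S=4M(d+2),\qquad D_i=4Mi+\{0,\dots,M-1\}.$$
For $\alpha\in D_i$, the slot $\alpha+M-1$ is seen exactly by the values $z\ge\alpha$ of $D_i$. The slot $\alpha-M$ is seen exactly by the values $z\le\alpha$ of $D_i$. A condition $z\ne\alpha$ is the disjunction of $z\le\alpha-1$ and $z\ge\alpha+1$, omitting a term that falls outside the domain.

None of these slots lies between two teeth of the same comb. There are thus at most $d+1$ lower guides, and $O(d)$ agents in total. The construction takes polynomial time and logarithmic space, and it is correct by Lemma 5.3. ∎

### 5.3. A Reduction from CNF Reconfiguration

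*Proof of Theorem 5.2.* Take $R=1$ and domains consisting of even integers. An even slot $z$ is then seen only by the value $z$. So a clause can express any condition "$z_1\in U_1$ or … or $z_d\in U_d$" with $U_i\subseteq D_i$.

Let $b=\lceil\nu/(k-2)\rceil$. After adding dummy variables, split the Boolean variables into blocks $z_1,\dots,z_{k-2}\in\{0,1\}^b$. Add one variable $(y,j)\in\{0,1\}^b\times\{1,\dots,b\}$. Require that:

- the formula is satisfied;
- $y$ agrees with $z_1\oplus\dots\oplus z_{k-2}$ in every position other than $j$.

This takes $\mu+b2^{k-2}$ clauses. In the initial and final assignments, let $y$ be the sum of the blocks and $j=1$.

A move on a block can change only its bit $j$, and a move on $(y,j)$ leaves the Boolean assignment unchanged. Conversely, any legal flip can be made after setting $y$ to the current sum and $j$ to the position of the flip. The two reconfiguration instances are thus equivalent.

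Apply Lemma 5.3 with providers on the guide cells. The mobile agents are the $k-1$ registers and the robot. For fixed $k$, we have $S=O(b2^b)$ and $q=O(b+\mu)$, which gives the stated size and construction time. Running the assumed algorithm on this instance gives the last assertion. ∎

## 6. Perspectives

We determined the worst-case execution length for a fixed number of mobile agents, and showed that its exponent drops when immobile agents are counted too. Two gaps remain.

First, Theorem 3.1 uses radius 2, whereas the PSPACE-hardness of [4] holds with radius 1. Our providers communicate across corridors, which is impossible with radius 1. We do not know the exponent in that case.

Second, for $k\ge3$ agents in total, we only place the exponent between $k+1$ and $\lceil3k/2\rceil$. The count in Lemma 4.5 is dominated by disjoint pairs of agents at distance close to $\rho$, each pair having about $n^3$ positions. Closing the gap requires understanding whether many such pairs can be forced through all their joint positions.
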